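\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The convergence rates of golden ratio, extragradient and reflected algorithms for diagonally monotone equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study algorithms that solve an equilibrium problem in a Hilbert space by successive convex programs. The bifunction satisfies Antipin's Lipschitz condition with constant $L$ and, as in monotone Nash games, only its diagonal subdifferential is assumed monotone, with modulus $\gamma\ge0$. For $\gamma>0$ and large $\kappa=L/\gamma$, with the best constant or nonincreasing stepsizes, the worst-case number of iterations for a small relative error $\epsilon$ has exact order $\kappa^2\log(1/\epsilon)$ for the golden ratio algorithm and $\kappa^{4/3}\log(1/\epsilon)$ for the extragradient algorithm. For $\gamma=0$, a single polynomial two-player game and starting point make the golden ratio algorithm fail for all such stepsizes. In contrast, a reflected algorithm with one convex program and one projection per iteration needs $O(\kappa\log(\kappa/\epsilon))$ iterations when $\gamma>0$. When $\gamma=0$ and a solution exists, its anchored version converges strongly with residual $O(1/n)$.
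\end{abstract}

\section{Introduction}\label{intro}

The equilibrium problem (EP) \cite{BO1994} contains variational inequalities, saddle point problems and Nash games. A game enters this model through its Nikaido--Isoda bifunction $f$ \cite{NI1955}. Minimizing $f(x,\cdot)$ plus a quadratic term then means that all players compute, in parallel, a proximal best response to the profile $x$. Algorithms built from such convex programs are attractive because a player's cost need not be smooth in his own strategy.

The best known of them is the extragradient algorithm \cite{FA1997,QMH2008}, which solves two programs per iteration. Vinh \cite{V2018} adapted Malitsky's golden ratio algorithm (GRA) \cite{M2020} to problem (EP), so that one program suffices. Hieu \cite{H2018} proved that GRA converges $R$-linearly if $f$ is strongly pseudomonotone and of Lipschitz type. Self-adaptive stepsizes are treated in \cite{HSM2019}, and wider parameter ranges for monotone variational inequalities in \cite{ABM2023,STV2026}.

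These results require a monotonicity property of the \emph{bifunction}, which is a severe restriction for games. For instance, a Nikaido--Isoda bifunction is not strongly pseudomonotone as soon as one player is indifferent between two strategies somewhere (Remark \ref{games}). The usual hypothesis for games, going back to Rosen \cite{R1965}, is monotonicity of the pseudo-gradient, that is, of the \emph{diagonal subdifferential} of $f$. Under this hypothesis, the established way to use best responses is as the inner loop of a proximal point method \cite{SFPP2014}. This leads to the following question.

\medskip
\noindent\textbf{Question:} \textit{What is the convergence rate of GRA on monotone games, and what rate can be reached with one convex program per iteration?}
\medskip

We answer it under Antipin's Lipschitz condition, which for games is equivalent to the Lipschitz-type condition of \cite{H2018} up to constants. Let $L$ be the Lipschitz constant, let $\gamma\ge0$ be the modulus of monotonicity of the diagonal subdifferential, and put $\kappa=L/\gamma$ if $\gamma>0$.

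\begin{enumerate}
\item For large $\kappa$ and the best constant or nonincreasing stepsizes, the worst-case $R$-linear factor is $1-\Theta(\kappa^{-2})$ for GRA and $1-\Theta(\kappa^{-4/3})$ for the extragradient algorithm. With $k$ successive programs per iteration the exponent is $2k/(2k-1)$. For none of these algorithms does a constant stepsize depending only on $L$ ensure convergence. For GRA, one game with $\gamma=0$ defeats all nonincreasing stepsizes (Theorems \ref{upper} and \ref{lower}).
\item If the players respond to the projection of $2x_n-x_{n-1}$ instead of to $x_n$, then one program per iteration gives the factor $1-\Omega(\kappa^{-1})$, with a stepsize depending only on $L$. For $\gamma=0$, the residual of the last iterate is $O(n^{-1/2})$ on bounded sets. With anchoring it is $O(n^{-1})$ on every solvable problem, and the iterates converge strongly (Theorems \ref{reflected} and \ref{anchored}).
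\item A fixed affine forecast with finite memory admits a stepsize that works for all $\gamma>0$ if and only if it predicts linear trends exactly (Theorem \ref{forecast}).
\end{enumerate}

For variational inequalities, the averaging in GRA is a substitute for extrapolation \cite{ABM2023}. Our results show that for best responses it is not.

The reflected point is due to Malitsky \cite{M2015}; see also \cite{CV2021}. Anchoring is due to Halpern \cite{Ha1967}. Cai and Zheng \cite{CZ2023} proved the rates $n^{-1/2}$ and $n^{-1}$ for reflected \emph{gradient} methods, and our Lyapunov function is of the same kind as theirs. Methods that evaluate the operator itself, such as \cite{SS1999,T2000}, are not subject to our lower bounds. The point of item 2 is that the best responses alone suffice, with no inner loop and no monotonicity of $f$. We know of no earlier result like items 1 and 3.

Sect.~\ref{pre} contains the assumptions and some lemmas. Sect.~\ref{main} determines the rates of GRA and of the extragradient algorithm, and Sect.~\ref{refl} treats the reflected algorithm.

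\section{Preliminaries}\label{pre}

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the projection onto it. The bifunction $f:C\times C\to\mathbb R$ vanishes on the diagonal, and each $f(x,\cdot)$ is convex and lower semicontinuous. We consider the problem
\[
\text{find } x^\dagger\in C \text{ with } f(x^\dagger,y)\ge0 \text{ for all } y\in C. \tag{EP}
\]
For $\lambda>0$, $u\in C$ and $c\in H$, let $\prox_{\lambda f(u,\cdot)}(c)$ be the minimizer of $\lambda f(u,\cdot)+\frac12\|\cdot-c\|^2$ over $C$. A point $y\in C$ is this minimizer if and only if
\begin{equation}\label{prox}
\lambda\big(f(u,z)-f(u,y)\big)\ge\ip{c-y}{z-y}\quad\forall z\in C,
\end{equation}
see \cite{BC2011}. The \emph{diagonal subdifferential} is
\[
A(x)=\{p\in H: f(x,y)\ge\ip{p}{y-x}\ \ \forall y\in C\}\quad(x\in C),
\]
with $A(x)=\emptyset$ outside $C$. The solution set of (EP) is $S=A^{-1}(0)$. We use the residual $\res(x)=\operatorname{dist}(0,A(x))$. It controls the one used in \cite{H2018}: since $x=\prox_{\lambda f(x,\cdot)}(x+\lambda p)$ for $p\in A(x)$, we have $\|x-\prox_{\lambda f(x,\cdot)}(x)\|\le\lambda\res(x)$.

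Our assumptions are the following.

\medskip
\noindent(DM): $f$ is diagonally monotone with modulus $\gamma\ge0$, i.e.,
\[
\ip{p-q}{x-y}\ge\gamma\|x-y\|^2\quad\text{whenever } p\in A(x),\ q\in A(y).
\]
(AL): $f$ satisfies Antipin's Lipschitz condition \cite{A1995} with constant $L>0$, i.e.,
\[
|f(x,y)-f(x,z)-f(x',y)+f(x',z)|\le L\|x-x'\|\,\|y-z\|\quad\forall x,x',y,z\in C.
\]
When $\gamma>0$ we enlarge $L$, if necessary, so that $\kappa=L/\gamma\ge1$. Condition (DM) holds whenever $f(x,y)+f(y,x)\le-\gamma\|x-y\|^2$ on $C\times C$. For comparison, the hypotheses of \cite{H2018}, with positive constants, are
\begin{align*}
&\text{(SP):}\quad f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2,\\
&\text{(LC):}\quad f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2.
\end{align*}
Taking $x'=y$ shows that (AL) implies (LC) with $c_1=c_2=L/2$.

\begin{remark}\label{games}
Consider a game with $N\ge2$ players, strategy sets $C_i$ and costs $\theta_i$. Let $C=\prod_iC_i$ and
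\[
f(x,y)=\sum_{i=1}^N\big(\theta_i(y_i,x_{-i})-\theta_i(x)\big).
\]
For differentiable costs, $A$ is the pseudo-gradient $(\nabla_i\theta_i)_i$ plus the normal cone $N_C$. So (DM) is the usual monotonicity of the game.

If $x\ne y$ differ in one player's strategy only, then $f(x,y)+f(y,x)=0$. Hence (SP) fails if that player has the same cost at $x$ and $y$.

For games, (LC) also implies (AL). Indeed, (LC) at the points $(y_i,x_{-i})$, $(y_i,x'_{-i})$, $(z_i,x'_{-i})$ gives
\[
\theta_i(z_i,x_{-i})-\theta_i(y_i,x_{-i})-\theta_i(z_i,x'_{-i})+\theta_i(y_i,x'_{-i})\le c_1a^2+c_2b^2,
\]
where $a=\|x_{-i}-x'_{-i}\|$ and $b=\|y_i-z_i\|$. Divide the two segments into $p$ and $q$ equal parts and add the resulting $pq$ inequalities. The right side becomes $c_1a^2q/p+c_2b^2p/q$, whose infimum is $2\sqrt{c_1c_2}\,ab$. Summing over $i$, and exchanging $y$ and $z$ for the other sign, we get (AL) with $L=2\sqrt{(N-1)c_1c_2}$.
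\end{remark}

\begin{lemma}\label{basic}
Assume (AL), and let $y=\prox_{\lambda f(u,\cdot)}(c)$ and $y'=\prox_{\lambda f(u',\cdot)}(c)$.
\begin{itemize}
\item[(i)] $\|y-y'\|\le\lambda L\|u-u'\|$.
\item[(ii)] There is $e\in H$ with $\|e\|\le\lambda L\|u-y\|$ and $c-y+e\in\lambda A(y)$.
\item[(iii)] If (DM) also holds, then $A$ is maximally monotone.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Adding \eqref{prox} for $y$ and for $y'$ gives
\[
\|y-y'\|^2\le\lambda\big(f(u,y')-f(u,y)+f(u',y)-f(u',y')\big)\le\lambda L\|u-u'\|\,\|y-y'\|.
\]
(ii) By \eqref{prox} and (AL), the point $y$ minimizes
\[
z\mapsto\lambda f(y,z)-\ip{c-y}{z-y}+\lambda L\|u-y\|\,\|z-y\|
\]
over $C$. The last two terms are continuous and convex, so the subdifferential sum rule gives the claim.

(iii) Let $\lambda L<1$. By (i), the map $u\mapsto\prox_{\lambda f(u,\cdot)}(c)$ has a fixed point $y$, and then $c\in y+\lambda A(y)$. Thus $I+\lambda A$ is onto, and Minty's theorem applies.
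\end{proof}

Under (DM) and (AL), standard facts on maximally monotone operators \cite{BC2011} therefore apply. The set $S$ is closed and convex. It is a single point if $\gamma>0$, and it is nonempty if $C$ is bounded. It contains every weak cluster point of a sequence with $\res(x_n)\to0$.

\begin{lemma}[\cite{X2002}]\label{xu}
Suppose $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n+c_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup b_n\le0$, $c_n\ge0$ and $\sum c_n<\infty$. Then $a_n\to0$.
\end{lemma}

\section{The rates of GRA and of the extragradient algorithm}\label{main}

We treat both algorithms as members of one family.

\noindent\rule{\textwidth}{0.4pt}
\begin{algorithm}[Averaged algorithm with $k$ convex programs]\label{alg1}\mbox{}\\
\textbf{Initialization:} Fix $\alpha\in(0,1]$, an integer $k\ge1$, stepsizes $\lambda_n>0$, and points $\bar x_0\in H$, $x_1\in C$.\\
\textbf{Iterative Steps:} For $n\ge1$, put $y_n^0=x_n$ and compute
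\[
\left\{\begin{array}{l}
\bar x_n=\alpha x_n+(1-\alpha)\bar x_{n-1},\\[2pt]
y_n^j=\prox_{\lambda_nf(y_n^{j-1},\cdot)}(\bar x_n),\quad j=1,\dots,k,\\[2pt]
x_{n+1}=y_n^k.
\end{array}\right.
\]
\end{algorithm}
\noindent\rule{\textwidth}{0.4pt}
\medskip

Let $\varphi=(1+\sqrt5)/2$. The choice $k=1$, $\alpha=(\varphi-1)/\varphi$ is GRA; with diminishing stepsizes it is the algorithm called MGRA1 in \cite{H2018}. The choice $k=2$, $\alpha=1$ is the extragradient algorithm.

\begin{theorem}\label{upper}
Assume (DM) with $\gamma>0$ and (AL). Let $\lambda_n=\lambda$, where $\lambda L\le\frac1{32}\kappa^{-1/(2k-1)}$. Then Algorithm \ref{alg1} satisfies
\[
\|x_n-x^\dagger\|^2\le\frac8\alpha\Big(1+\frac{\alpha\lambda\gamma}2\Big)^{-(n-1)}\Big(\|\bar x_1-x^\dagger\|^2+\frac\alpha4\|x_1-\bar x_0\|^2\Big).
\]
For the largest such stepsize, $\lambda\gamma=\frac1{32}\kappa^{-2k/(2k-1)}$.
\end{theorem}

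\begin{proof}
Put $\sigma=\lambda L$, $p_n=x_{n+1}-\bar x_n$ and $a_n=\|\bar x_n-x^\dagger\|^2$. The stepsize condition gives $32\sigma^{2k}\le\lambda\gamma\le\sigma\le\frac14$. By Lemma \ref{basic}(i),
\[
\|y_n^{j+1}-y_n^j\|\le\sigma^j\|y_n^1-y_n^0\|\quad(0\le j<k),
\]
so $\|y_n^1-y_n^0\|\le2\|x_{n+1}-x_n\|$. Also $x_{n+1}-x_n=p_n-(1-\alpha)p_{n-1}$. Hence Lemma \ref{basic}(ii) provides $e_n$ with $e_n-p_n\in\lambda A(x_{n+1})$ and
\begin{equation}\label{err}
\|e_n\|^2\le4\sigma^{2k}\|x_{n+1}-x_n\|^2\le\frac{\lambda\gamma}4\big(\|p_n\|^2+\|p_{n-1}\|^2\big).
\end{equation}
Since $\bar x_{n+1}=\bar x_n+\alpha p_n$, condition (DM) and Young's inequality yield
\[
\frac{a_{n+1}-a_n}\alpha+(2-\alpha)\|p_n\|^2=2\ip{p_n}{x_{n+1}-x^\dagger}\le\frac{\|e_n\|^2}{\lambda\gamma}-\lambda\gamma\|x_{n+1}-x^\dagger\|^2.
\]
We insert \eqref{err} and $\|x_{n+1}-x^\dagger\|^2\ge\frac12a_{n+1}-\|p_n\|^2$ to obtain
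\[
\Big(1+\frac{\alpha\lambda\gamma}2\Big)a_{n+1}+\frac\alpha2\|p_n\|^2\le a_n+\frac\alpha4\|p_{n-1}\|^2=:W_n.
\]
Thus $(1+\alpha\lambda\gamma/2)W_{n+1}\le W_n$. Finally, $\|x_n-x^\dagger\|^2\le2a_n+2\|p_{n-1}\|^2\le8W_n/\alpha$.
\end{proof}

Unlike the stepsize in \cite{H2018}, this one tends to zero with $\gamma$. We now show that both its order and the resulting rate are sharp.

Identify $\mathbb R^2$ with $\mathbb C$, write $z^*$ for the complex conjugate, and let $\ip zw=\re(z^*w)$. For $y,u\in\mathbb C$, put $m=y+u$, $d=y-u$ and
\[
P(y,u)=\tfrac12|d|^2+|m|^2|d|^2+\tfrac12\im\big((m^*d)^2\big).
\]
For $|\omega|\le\frac12$ and $\gamma\ge0$, let $G(\omega,\gamma)$ be the following symmetric two-player game. Each player chooses a point of the disc $\{|z|\le\frac1{12}\}$, and a player who chooses $y$ against $u$ pays
\[
\theta(y,u)=P(y,u)+\omega\ip{iu}{y}+\tfrac\gamma2|y|^2.
\]
The first term is common to both players, because $P(y,u)=P(u,y)$. The second term is zero-sum. The gradient of $P$ in its first argument is
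\begin{equation}\label{grad}
\nabla_1P(y,u)=(1+2|m|^2)d+im^2d^*+2|d|^2m-im^*d^2.
\end{equation}

\begin{lemma}\label{game}
The bifunction of $G(\omega,\gamma)$ is convex in its second argument and satisfies (DM) with modulus $\gamma$ and (AL) with $L=3$. If $(\omega,\gamma)\ne(0,0)$, its only solution is $x^\dagger=0$.
\end{lemma}

\begin{proof}
Along a line on which $(m,d)$ has velocity $(\dot m,\dot d)$, the second derivative of $P$ is
\begin{align*}
\ddot P={}&|\dot d|^2+2|\dot m|^2|d|^2+2|m|^2|\dot d|^2+8\ip m{\dot m}\ip d{\dot d}\\
&+\im\big((\dot m^*d)^2+(m^*\dot d)^2+4m^*\dot m^*d\dot d\big).
\end{align*}
On $C$ we have $|m|,|d|\le\frac16$. Therefore
\begin{align*}
\ddot P&\ge|\dot d|^2+|\dot m|^2|d|^2-12|m||d||\dot m||\dot d|\ge\big(|\dot d|-|\dot m||d|\big)^2,\\
\ddot P&\le|\dot d|^2+3|\dot m|^2|d|^2+3|m|^2|\dot d|^2+12|m||d||\dot m||\dot d|\le\tfrac54\big(|\dot m|^2+|\dot d|^2\big).
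\end{align*}
So $P$ is jointly convex on $C$, and $\nabla P$ is $\frac52$-Lipschitz in $(y,u)$. Hence $\theta(\cdot,u)$ is convex and $\nabla_1\theta(y,\cdot)$ is $3$-Lipschitz, which gives (AL).

For $x=(y,u)$ we have $A(x)=F(x)+N_C(x)$, where $F(x)=\nabla P(x)+\omega(iu,iy)+\gamma x$. The middle term is a skew linear map, so (DM) holds. Also $F(0)=0$.

It remains to prove uniqueness when $\gamma=0$ and $\omega\ne0$. A solution $x$ satisfies
\[
\tfrac12|d|^2\le P(x)\le\ip{\nabla P(x)}x=\ip{F(x)}x\le0.
\]
So $x=(z,z)$ and $F(x)=\omega(iz,iz)$. The vector $-i\omega z$ is normal to the disc at $z$ only if $z=0$.
\end{proof}

The mechanism of the lower bound is as follows. On the diagonal $y=u$ the gradient of $P$ vanishes, so for $\gamma=0$ the pseudo-gradient there is a pure rotation. A player who responds to an old action of his opponent, however, feels the curvature of $P$ across the diagonal. The principal axes of this curvature make an angle of $45^\circ$ with the radius, and they turn part of the rotation into an outward motion.

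\begin{theorem}\label{lower}
There are positive constants $\omega_0,\gamma_0,M$, depending only on $\alpha$ and $k$, with the following property. Let
\[
0<\gamma\le\gamma_0,\qquad\nu=\gamma^{1/(2k-1)},\qquad\omega=\omega_0\nu^{k-1};
\]
for $k=1$, the values $\gamma=\nu=0$, $\omega=\omega_0$ are also allowed. Apply Algorithm \ref{alg1} to $G(\omega,\gamma)$ from $\bar x_0=x_1=(z_1,z_1)$, where $|z_1|=\frac1{24}$, with any nonincreasing sequence of positive stepsizes. Then:
\begin{itemize}
\item[(i)] $\|x_n-x^\dagger\|\ge\frac12\exp\big(-M\gamma^{2k/(2k-1)}n\big)\|x_1-x^\dagger\|$ for all $n$.
\item[(ii)] If $\lambda_n\ge M\nu$ for all $n$, then $\|x_n-x^\dagger\|\ge\frac12\|x_1-x^\dagger\|$ for all $n$.
\end{itemize}
\end{theorem}

\begin{proof}
In Steps 1--3 we assume only that $0\le\gamma\le\omega$ and
\begin{equation}\label{small}
0<(12k/\alpha+6k)\,\omega\le\alpha/8.
\end{equation}
The constants $B,B_1,B_2$ and those in $O(\cdot)$ depend only on $\alpha$ and $k$. By symmetry, both players make the same choices. We write $x_n=(z_n,z_n)$ and $\bar x_n=(c_n,c_n)$, and we let $y^j$ be the common component of $y_n^j$. Put
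\[
r_n=|z_n|,\qquad t_n=\frac{z_n-c_n}{z_n},\qquad\mu_n=\frac{\lambda_n}{1+\lambda_n},\qquad b=\gamma+i\omega.
\]
Step 1 will show that $z_n\neq0$. Within one iteration we write $\lambda,\mu$ for $\lambda_n,\mu_n$.

\emph{Step 1: the iterates move slowly.} Let $u=y^{j-1}$, $y=y^j$ and $d=y-u$. By \eqref{grad},
\[
\ip{\nabla_1P(y,u)}d\ge(1-3|m||d|)|d|^2\ge\tfrac12|d|^2.
\]
Testing the optimality condition for $y$ with the feasible point $u$ gives
\[
(1+\lambda/2)|d|^2\le-\ip{u-c_n+\lambda bu}d.
\]
Equivalently, $|d+g/2|\le|g|/2$, where $g=(u-c_n+\lambda bu)/(1+\lambda/2)$. Consequently,
\begin{equation}\label{move}
|y-c_n|\le\Big|u-c_n-\frac g2\Big|+\frac{|g|}2\le|u-c_n|+\frac{\lambda|bu|}{1+\lambda/2}\le|u-c_n|+3\mu\omega|u|.
\end{equation}

We claim that $z_n\ne0$ and $|t_n|\le12k\omega/\alpha$ for all $n$. This holds for $n=1$, since $t_1=0$. Assume it for $n$, and put
\[
p_j=\frac{y^j-c_n}{z_n},\qquad\xi=\frac{z_{n+1}-z_n}{z_n}=p_k-t_n.
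\]
Then $p_0=t_n$ and $y^j/z_n=1+p_j-t_n$. By \eqref{small}, \eqref{move} and induction on $j$,
\[
|p_j|\le|t_n|+6j\mu\omega\le\alpha/8.
\]
Thus $|\xi|\le\alpha/4$, and in particular $r_{n+1}\ge\frac34r_n>0$. The averaging step gives $t_{n+1}=(1-\alpha)p_k/(1+\xi)$, so
\[
|t_{n+1}|\le(1-\alpha/2)|t_n|+6k\mu\omega.
\]
This proves the claim. By convexity, it also gives $|t_{n+1}|^2\le(1-\alpha/2)|t_n|^2+O(\mu^2\omega^2)$. Hence $\eta:=|t_n|+\mu\omega$ satisfies
\begin{equation}\label{eta}
\eta^2\le\frac4\alpha\big(|t_n|^2-|t_{n+1}|^2\big)+O(\mu^2\omega^2).
\end{equation}
Note that $p_j$, $\xi$ and $t_{n+1}$ are all $O(\eta)$.

\emph{Step 2: expansion of one iteration.} Suppose $r_n\le\frac1{24}$. Then every $y^j$ is interior to the disc, so
\begin{equation}\label{opt}
y^j-c_n+\lambda\big(\nabla_1P(y^j,y^{j-1})+i\omega y^{j-1}+\gamma y^j\big)=0.
\end{equation}
Define a real-linear map on $\mathbb C$ by
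\[
\mathcal H_r\zeta=(1+8r^2)\zeta+4r^2i\zeta^*.
\]
It is symmetric, with eigenvalues $1+12r^2$ and $1+4r^2$ and corresponding eigenvectors $1+i$ and $1-i$. For $r\le\frac1{12}$ both eigenvalues lie in $[1,2]$. Substituting $m=2z_n(1+O(\eta))$ and $d=z_n(p_j-p_{j-1})$ into \eqref{grad}, we find
\begin{equation}\label{expand}
\nabla_1P(y^j,y^{j-1})/z_n=\mathcal H_{r_n}(p_j-p_{j-1})+O(\eta^2).
\end{equation}
So \eqref{opt} becomes $p_j+\lambda\mathcal H_{r_n}(p_j-p_{j-1})+\lambda b=\lambda\,O(\eta^2+\omega\eta)$.

Let $T=\lambda\mathcal H_{r_n}(I+\lambda\mathcal H_{r_n})^{-1}$. We apply $I-T=(I+\lambda\mathcal H_{r_n})^{-1}$, whose norm is at most $1/(1+\lambda)$. Since $\mu\omega\le\eta$, we obtain, uniformly in $\lambda>0$,
\[
p_j+\lambda b=T(p_{j-1}+\lambda b)+O(\eta^2).
\]
Hence $p_k+\lambda b=T^k(t_n+\lambda b)+O(\eta^2)$. Together with $\xi=p_k-t_n$ and $t_{n+1}=(1-\alpha)p_k+O(\eta^2)$, this gives
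\begin{align*}
\xi&=-(I-T^k)(t_n+\lambda b)+O(\eta^2),\\
t_{n+1}-t_n-\alpha\lambda b&=-\big(I-(1-\alpha)T^k\big)(t_n+\lambda b)+O(\eta^2).
\end{align*}
The map $K_n=(I-T^k)(I-(1-\alpha)T^k)^{-1}$, which we define by this formula for every $n$, has norm at most $1$. Therefore
\begin{equation}\label{xi}
\xi=K_n(t_{n+1}-t_n-\alpha\lambda b)+O(\eta^2).
\end{equation}

\emph{Step 3: the radial drift.} We have $K_n=\psi(\mathcal H_{r_n})$, where
\[
\psi(h)=\frac{1-\tau^k}{1-(1-\alpha)\tau^k},\qquad\tau=\frac{\lambda h}{1+\lambda h}=\frac{\mu h}{1-\mu+\mu h}.
\]
For $h\in[1,2]$ we have $\tau\ge\mu$, $\lambda\psi(h)\le k\mu/\alpha$ and
\[
-\lambda\psi'(h)=\frac{\alpha k\tau^{k-1}}{(1-(1-\alpha)\tau^k)^2}\cdot\frac{\lambda^2}{(1+\lambda h)^2}\ge\frac\alpha4\mu^{k+1}.
\]
With $\psi_+=\psi(1+12r_n^2)$ and $\psi_-=\psi(1+4r_n^2)$, it follows that
\begin{equation}\label{gain}
-\alpha\lambda\re(K_nb)=\alpha\lambda\Big(\omega\frac{\psi_--\psi_+}2-\gamma\frac{\psi_-+\psi_+}2\Big)\ge\alpha^2r_n^2\omega\mu^{k+1}-k\mu\gamma.
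\end{equation}
The formula for $\psi$ is Lipschitz in $(\mu,h)\in[0,1]\times[1,2]$. Since $\mu_{n+1}\le\mu_n$ and $|r_{n+1}-r_n|=O(\eta)$,
\begin{equation}\label{var}
|(K_{n+1}-K_n)t_{n+1}|=O\big(\omega(\mu_n-\mu_{n+1})+\eta^2\big).
\end{equation}
For a sufficiently large constant $B_1$, define
\[
V_n=\log r_n-\re(K_nt_n)-B_1\big(|t_n|^2+\omega\mu_n\big).
\]
Then $|V_n-\log r_n|\le B_2\omega$ for all $n$. We combine $\log r_{n+1}-\log r_n=\re\xi+O(\eta^2)$ with \eqref{eta} and \eqref{xi}--\eqref{var}. For some $B>0$, whenever $r_n\le\frac1{24}$,
\begin{equation}\label{drift}
V_{n+1}-V_n\ge\Delta_n:=\alpha^2r_n^2\omega\mu_n^{k+1}-k\mu_n\gamma-B\omega^2\mu_n^2.
\end{equation}

\emph{Step 4: choice of the constants.} Put $a=\alpha^2/48^2$. Choose $\omega_0$ satisfying \eqref{small}, $2B\omega_0\le a$ and $2B_2\omega_0\le\log\frac32$. Put
\[
\Lambda=\frac{2k}{a\omega_0}\ge1,\qquad M=\max\{2\Lambda,\ k\Lambda+B\omega_0^2\Lambda^2\}.
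\]
Choose $\gamma_0$ so small that $\nu\le\min\{\omega_0,1/(2\Lambda)\}$. Then $\gamma\le\omega\le\omega_0$, so Steps 1--3 apply. Substituting $\gamma=\nu^{2k-1}$ and $\omega=\omega_0\nu^{k-1}$ into $\Delta_n$ gives
\begin{equation}\label{cases}
\begin{aligned}
&\Delta_n\ge0&&\text{if }\mu_n\ge\Lambda\nu\text{ and }r_n\ge\tfrac1{48},\\
&\Delta_n\ge-M\nu^{2k}&&\text{if }\mu_n<\Lambda\nu.
\end{aligned}
\end{equation}
Indeed, in the first case each of the two subtracted terms is at most $\frac12a\omega\mu_n^{k+1}$.

Given $n$, let $n_0\le n$ be the last index with $r_{n_0}\ge r_1=\frac1{24}$. If $n_0<n$, then $r_{n_0+1}\ge\frac34r_1$, and \eqref{drift} holds at all indices strictly between $n_0$ and $n$. Hence
\begin{equation}\label{sum}
r_n\ge\frac{r_1}2\exp\Big(\sum_{n_0<j<n}\Delta_j\Big).
\end{equation}
This is also true if $n_0=n$.

The indices with $\mu_n\ge\Lambda\nu$ form an initial segment, possibly empty or infinite. On this segment, induction with \eqref{cases} and \eqref{sum} gives $r_n\ge\frac1{48}$ and $\Delta_n\ge0$. After it, $\Delta_n\ge-M\nu^{2k}$. Now \eqref{sum} proves (i). If $\lambda_n\ge M\nu$ for all $n$, then $\mu_n\ge2\Lambda\nu/(1+2\Lambda\nu)\ge\Lambda\nu$ for all $n$, which proves (ii).
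\end{proof}

\begin{remark}
Let $\bar x_0=x_1$, let $\kappa$ be large and let $\epsilon\le\frac14$. By Theorems \ref{upper} and \ref{lower}(i), with the best nonincreasing stepsizes Algorithm \ref{alg1} needs
\[
\Theta\big(\kappa^{2k/(2k-1)}\log(1/\epsilon)\big)
\]
iterations, in the worst case, to reduce the distance to $x^\dagger$ by the factor $\epsilon$. The lower bound holds even if the stepsizes are tuned to the game, so it covers self-adaptive rules that never increase the stepsize. By (ii), every constant stepsize fails on some strongly monotone game with $L=3$. For GRA, the single game $G(\omega_0,0)$ defeats all nonincreasing stepsizes.
\end{remark}

\section{The rate of convergence of a reflected algorithm}\label{refl}

The outward drift above is caused by the gap between the profile to which the players respond and the profile they then play. The next algorithm reduces this gap to a second difference of the iterates.

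\noindent\rule{\textwidth}{0.4pt}
\begin{algorithm}[Reflected algorithm]\label{alg2}\mbox{}\\
\textbf{Initialization:} Fix $0<\lambda<\frac1{2L}$, anchoring weights $\beta_n\ge0$, and $x_{-1}=x_0\in C$.\\
\textbf{Iterative Steps:} For $n\ge0$, compute
\[
\left\{\begin{array}{l}
u_n=P_C(2x_n-x_{n-1}),\\[2pt]
x_{n+1}=\arg\min\big\{\lambda f(u_n,y)+\frac12\|y-x_n\|^2+\frac{\beta_n}2\|y-x_0\|^2:\ y\in C\big\}.
\end{array}\right.
\]
\end{algorithm}
\noindent\rule{\textwidth}{0.4pt}
\medskip

Assume (DM), (AL) and $S\ne\emptyset$. We write
\begin{gather*}
x^\dagger=P_S(x_0),\qquad R=\|x_0-x^\dagger\|,\qquad\sigma=\lambda L,\qquad\delta=\tfrac14-\sigma^2,\\
d_n=x_n-x_{n-1},\qquad s_n=d_{n+1}-d_n.
\end{gather*}
Since $P_C$ is nonexpansive, $\|u_n-x_{n+1}\|\le\|s_n\|$. We apply Lemma \ref{basic}(ii) with stepsize $\lambda/(1+\beta_n)$ and center $(x_n+\beta_nx_0)/(1+\beta_n)$, and multiply by $1+\beta_n$. This gives vectors $e_n$ such that
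\begin{equation}\label{incl}
\|e_n\|\le\sigma\|s_n\|,\qquad v_{n+1}:=e_n-d_{n+1}\in\lambda A(x_{n+1})+\beta_n(x_{n+1}-x_0).
\end{equation}
In the proof of Theorem \ref{upper}, the error was paired with $x_{n+1}-x^\dagger$. Here we compare consecutive iterates instead, and the error enters only through its square.

\begin{lemma}\label{energy}
For $n\ge1$, let $E_n=\|v_n\|^2+\frac14\|s_{n-1}\|^2$ and $Q_n=\ip{v_{n+1}-v_n}{d_{n+1}}$. Then
\begin{align}
E_{n+1}+\delta\|s_n\|^2+2Q_n&\le E_n,\label{E1}\\
E_{n+1}&\le2\|d_{n+1}\|^2+\|s_n\|^2,\label{E2}
\end{align}
and $E_1\le\frac52\|d_1\|^2\le25R^2$.
\end{lemma}

\begin{proof}
We have $v_{n+1}+d_{n+1}=e_n$ and $v_n+d_{n+1}=s_n+e_{n-1}$. Subtracting the squared norms gives
\[
\|v_{n+1}\|^2+\|s_n+e_{n-1}\|^2+2Q_n=\|v_n\|^2+\|e_n\|^2.
\]
Since $\|s_n+e_{n-1}\|^2\ge\frac12\|s_n\|^2-\|e_{n-1}\|^2$, it follows that
\begin{equation}\label{E0}
\|v_{n+1}\|^2+\tfrac12\|s_n\|^2+2Q_n\le\|v_n\|^2+\|e_n\|^2+\|e_{n-1}\|^2.
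\end{equation}
Now \eqref{E1} follows from \eqref{incl}, and \eqref{E2} follows from $\|v_{n+1}\|^2\le2\|d_{n+1}\|^2+2\sigma^2\|s_n\|^2$.

Since $s_0=d_1$, we have $E_1\le\frac52\|d_1\|^2$. The vector $g=e_0-(1+\beta_0)d_1$ lies in $\lambda A(x_1)$, so $\ip g{x_1-x^\dagger}\ge0$. Thus
\[
(1+\beta_0-\sigma)\|d_1\|^2\le-\ip g{d_1}\le\ip g{x_0-x^\dagger}\le(1+\beta_0+\sigma)\|d_1\|R,
\]
and $\|d_1\|\le3R$.
\end{proof}

\begin{theorem}\label{reflected}
Assume (DM) and (AL), and run Algorithm \ref{alg2} with $\beta_n=0$.
\begin{itemize}
\item[(i)] If $\gamma>0$ and $\rho=\min\{\lambda\gamma,\delta\}$, then for all $n\ge1$,
\[
\gamma\|x_n-x^\dagger\|\le\res(x_n)\le\frac{5R}\lambda(1+\rho)^{-(n-1)/2}.
\]
For $\lambda=1/(3L)$ we have $\rho\ge1/(8\kappa)$, so $O(\kappa\log(\kappa/\epsilon))$ iterations give $\|x_n-x^\dagger\|\le\epsilon R$ for $\epsilon\le\frac14$.
\item[(ii)] If $\gamma=0$ and $C$ has finite diameter $D$, then $\res(x_n)\le9D/(\lambda\sqrt{\delta n})$ for all $n\ge1$, and every weak cluster point of $\{x_n\}$ solves (EP).
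\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{incl} and (DM), $Q_n\ge\lambda\gamma\|d_{n+1}\|^2$ and $\lambda\gamma\|x_n-x^\dagger\|\le\lambda\res(x_n)\le\sqrt{E_n}$.

(i) Inequalities \eqref{E1} and \eqref{E2} give $(1+\rho)E_{n+1}\le E_n$, and $E_1\le25R^2$.

(ii) We may assume $D>0$. By \eqref{E1}, $E_n$ is nonincreasing and $\delta\sum_{j\ge n}\|s_j\|^2\le E_n$. From $\ip{v_{j+1}}{x_{j+1}-x^\dagger}\ge0$ we get
\[
\|x_{j+1}-x^\dagger\|^2+\|d_{j+1}\|^2\le\|x_j-x^\dagger\|^2+D\|s_j\|.
\]
We sum over $n\le j<2n$, and use the Cauchy--Schwarz inequality and \eqref{E2}. The result is
\[
nE_{2n}\le2D^2+2D\sqrt{nE_n/\delta}+E_n/\delta.
\]
Put $Y_n=\delta nE_n/D^2$. As $E_n\le\frac52D^2$, we have $Y_1\le1$ and $Y_{2n}\le6+4\sqrt{Y_n}$. So $Y_n\le36$ when $n$ is a power of two, and $Y_n\le72$ for all $n$ because $E_n$ is nonincreasing. This proves the estimate. The last claim follows from Lemma \ref{basic}(iii).
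\end{proof}

In particular, Algorithm \ref{alg2} converges on the game $G(\omega_0,0)$, on which GRA fails. Anchoring improves the rate and removes the boundedness assumption.

\begin{theorem}\label{anchored}
Assume (DM) with $\gamma=0$, (AL) and $S\ne\emptyset$. Run Algorithm \ref{alg2} with $\lambda\le1/(4L)$ and $\beta_n=8/(n+32)$. Then $\{x_n\}$ converges strongly to $P_S(x_0)$, and
\[
\res(x_n)\le\frac{328R}{\lambda(n+31)}\quad\text{for all }n\ge1.
\]
\end{theorem}

\begin{proof}
We have $\beta_{n-1}-\beta_n=\beta_n\beta_{n-1}/8$. So \eqref{incl} and the monotonicity of $A$ give
\begin{align*}
2Q_n&\ge2\beta_n\|d_{n+1}\|^2-\frac{\beta_n\beta_{n-1}}4\ip{x_n-x_0}{d_{n+1}}\\
&\ge\beta_n\|d_{n+1}\|^2-\frac{\beta_n\beta_{n-1}^2}{64}\|x_n-x_0\|^2.
\end{align*}
Put $X=x_n-x_0$, $a=x^\dagger-x_0$ and $b=v_n/\beta_{n-1}$. Monotonicity between $x_n$ and $x^\dagger$ reads $\ip{X-b}{X-a}\le0$. Hence
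\[
\|X\|^2\le\ip X{a+b}-\ip ab\le\tfrac12\big(\|X\|^2+\|a\|^2+\|b\|^2\big),
\]
and so
\begin{equation}\label{bound}
\beta_{n-1}^2\|x_n-x_0\|^2\le\beta_{n-1}^2R^2+E_n.
\end{equation}
Inserting these estimates into \eqref{E1}, we obtain
\begin{equation}\label{rec}
E_{n+1}+\delta\|s_n\|^2+\beta_n\|d_{n+1}\|^2\le E_n+\frac{\beta_n}{64}\big(\beta_{n-1}^2R^2+E_n\big).
\end{equation}
By \eqref{E2} and $\beta_n/2\le\frac18\le\delta$, the left side is at least $(1+\beta_n/2)E_{n+1}$.

We claim that $E_n\le400\beta_{n-1}^2R^2$. For $n=1$ this is Lemma \ref{energy}. If it holds for $n$, then with $q=n+32$,
\[
\Big(1+\frac4q\Big)E_{n+1}\le400\beta_n^2R^2\Big(1-\frac1q\Big)^{-2}\Big(1+\frac1{4q}\Big).
\]
Since $(1+4/q)(1-1/q)^2\ge1+2/q-8/q^2\ge1+1/(4q)$, the claim holds for $n+1$. Now \eqref{bound} gives $\|x_n-x_0\|\le21R$, and \eqref{incl} gives $\lambda\res(x_n)\le41\beta_{n-1}R$. This is the stated estimate.

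It remains to prove strong convergence. Summing \eqref{rec} gives $\sum_{j\ge n}\|s_j\|^2=O(n^{-2})$. Hence $\sum_{n\le j<2n}\|s_j\|=O(n^{-1/2})$, and summing over powers of two shows that $\sum_n\|e_n\|<\infty$. Monotonicity between $x_{n+1}$ and $x^\dagger$ yields
\begin{align*}
(1+2\beta_n)\|x_{n+1}-x^\dagger\|^2\le{}&\|x_n-x^\dagger\|^2+2\beta_n\ip{x_0-x^\dagger}{x_{n+1}-x^\dagger}\\
&+2\|e_n\|\,\|x_{n+1}-x^\dagger\|.
\end{align*}
The sequence $\{x_n\}$ is bounded and its weak cluster points lie in $S$. Since $x^\dagger=P_S(x_0)$, we have $\limsup\ip{x_0-x^\dagger}{x_{n+1}-x^\dagger}\le0$. Lemma \ref{xu} with $t_n=2\beta_n/(1+2\beta_n)$ gives $x_n\to x^\dagger$.
\end{proof}

Finally, we identify the property of the point $2x_n-x_{n-1}$ that matters. Let $a_0,\dots,a_J$ be real numbers with sum $1$, and consider
\begin{equation}\label{general}
u_n=P_C\Big(\sum_{j=0}^Ja_jx_{n-j}\Big),\qquad x_{n+1}=\prox_{\lambda f(u_n,\cdot)}(x_n),
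\end{equation}
with starting points $x_{-J},\dots,x_0\in C$. The \emph{lag} of this forecast is $\ell=\sum_j(j+1)a_j$. It vanishes exactly when $\sum_ja_jx_{n-j}=x_{n+1}$ for every sequence that is affine in $n$.

\begin{theorem}\label{forecast}\mbox{}
\begin{itemize}
\item[(i)] Let $\ell=0$. There are $\sigma_0,\rho_0>0$, depending only on the weights, such that under (DM) with $\gamma>0$, (AL) and $\lambda L\le\sigma_0$, every sequence \eqref{general} satisfies
\[
\|x_n-x^\dagger\|^2=O\big((1+\min\{\lambda\gamma,\rho_0\})^{-n}\big).
\]
\item[(ii)] Let $\ell\ne0$. For every $\lambda>0$ there is a game $G(\omega,\gamma)$ with $\gamma>0$ on which \eqref{general} has a nonconstant periodic orbit. This remains true if the center $x_n$ is replaced by $\bar x_n=\alpha x_n+(1-\alpha)\bar x_{n-1}$, for any $\alpha\in(0,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The polynomial $1-\sum_ja_jt^{j+1}$ has a zero of order at least two at $t=1$, so it equals $(1-t)^2\sum_{j<J}w_jt^j$. Hence
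\[
x_{n+1}-\sum_{j=0}^Ja_jx_{n-j}=\sum_{j<J}w_js_{n-j}.
\]
Put $\rho_0=1/(4J+4)$ and $Z_n=\sum_{j=0}^J\|s_{n-j}\|^2$, and define $\sigma_0>0$ by $2\sigma_0^2\sum_jw_j^2=\rho_0$. By Lemma \ref{basic}(ii) and the Cauchy--Schwarz inequality, there are vectors $e_n$ with
\[
v_{n+1}:=e_n-d_{n+1}\in\lambda A(x_{n+1}),\qquad\|e_n\|^2+\|e_{n-1}\|^2\le\rho_0Z_n.
\]
Inequality \eqref{E0} still holds, and $Q_n\ge\lambda\gamma\|d_{n+1}\|^2$. For
\[
\tilde E_n=\|v_n\|^2+2\rho_0\sum_{j=1}^J(J+1-j)\|s_{n-j}\|^2,
\]
it gives $\tilde E_{n+1}+\rho_0Z_n+2\lambda\gamma\|d_{n+1}\|^2\le\tilde E_n$. Moreover, $\tilde E_{n+1}\le2\|d_{n+1}\|^2+Z_n$. Thus $(1+\min\{\lambda\gamma,\rho_0\})\tilde E_{n+1}\le\tilde E_n$, and the claim follows from $\lambda\gamma\|x_n-x^\dagger\|\le\|v_n\|$.

(ii) The center $x_n$ is the case $\alpha=1$. Let $r=\frac1{24}$, let $\vartheta\ne0$ be small, and put $x_n=(z_n,z_n)$ and $\bar x_n=(c_n,c_n)$, where
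\[
z_n=re^{in\vartheta},\qquad c_n=\frac{\alpha z_{n+1}}{e^{i\vartheta}-1+\alpha}.
\]
These points satisfy the averaging recursion. Each component of the forecast equals $\chi z_{n+1}$, where
\[
\chi=\sum_ja_je^{-i(j+1)\vartheta}=1-i\ell\vartheta+O(\vartheta^2).
\]
Here constants may depend on $\lambda$, $\alpha$ and the weights. For small $\vartheta$ the projection is inactive. By convexity, our sequence is an orbit if and only if
\[
\gamma+i\omega\chi=-\frac{z_{n+1}-c_n}{\lambda z_{n+1}}-\frac{\nabla_1P(z_{n+1},\chi z_{n+1})}{z_{n+1}}.
\]
By \eqref{grad}, the right side does not depend on $n$, $\gamma$ or $\omega$. As in \eqref{expand}, it equals
\[
-\frac{i\vartheta}{\alpha\lambda}-\mathcal H_r(i\ell\vartheta)+O(\vartheta^2).
\]
Since $\chi=1+O(\vartheta)$, the equation has a unique real solution $(\gamma,\omega)$, and
\[
\omega=O(\vartheta),\qquad\gamma=-4r^2\ell\vartheta+O(\vartheta^2).
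\]
Take $\vartheta=-2\pi\operatorname{sign}(\ell)/q$ with a large integer $q$. Then $\gamma>0$, $|\omega|\le\frac12$, and the orbit has period $q$.
\end{proof}

\begin{remark}
The orders in Theorems \ref{reflected}(i) and \ref{anchored} agree with known lower bounds for zero-sum games in high dimension. With bilinear coupling, proximal methods satisfying a linear span condition need $\Omega(\kappa\log(1/\epsilon))$ iterations \cite{ZHZ2022}. This matches Theorem \ref{reflected}(i) for $\epsilon\le1/\kappa$. On unconstrained biaffine games, a convex program is a gradient step, and no deterministic gradient method has a worst-case residual of order smaller than $LR/n$ \cite{YR2021}.

Two questions are left open. Theorem \ref{lower} does not cover stepsize sequences that sometimes increase. In Theorem \ref{reflected}(ii), we do not know whether the whole sequence converges weakly when $S$ has more than one point.
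\end{remark}

\end{document}
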